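# Factor Overnight GARCH-Itô Models: A Short Proof of the Prediction Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the large volatility matrix prediction theorem for the factor overnight GARCH-Itô model of Kim, Oh, Song and Wang. The proof needs neither the asymptotic theory of the parameter estimator nor eigenvector perturbation theory. It yields a sharper bound, without an eigengap condition, for every parameter estimator. Separately, we derive the convergence rate of the weighted least squares estimator from one inequality. That rate is proved for the GARCH coefficients in general, and for the structural parameters when the true feedback matrices are positive definite.

**Keywords:** Factor model, overnight risk, POET, relative Frobenius norm, weighted least squares

**JEL classification:** C13, C32, C53, C55, C58

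## 1 Introduction

Volatility forecasts draw on two kinds of information. GARCH models describe how volatility evolves from day to day (Bollerslev, 1986), while high-frequency prices measure it within each day. GARCH-Itô models combine the two (Kim and Wang, 2016). They have been extended to many assets through latent factors (Kim and Fan, 2019), and to the hours when the market is closed (Kim, Shin and Wang, 2021).

The factor overnight GARCH-Itô (FOGI) model of Kim, Oh, Song and Wang (2022), henceforth KOSW, has both features. Their theory leads up to an error bound for predicting a large volatility matrix, their Theorem 4.1, which we take as the main theorem. Its proof has three stages.

- Series expansions give a GARCH recursion (their Theorem 2.1).
- Uniform convergence, consistency and a Hessian expansion give the rate of the weighted least squares estimator, or WLSE (their Theorem 3.1). This route remains the standard one; see Song (2026).
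- That rate is combined with a theorem of Fan and Kim (2018) on the POET estimator of Fan, Liao and Mincheva (2013). Theorems of this kind usually rest on entrywise perturbation bounds for individual eigenvectors (Fan, Wang and Zhong, 2018).

In this paper, the first stage becomes variation of constants, the second is removed, and the imported theorem is replaced by a few lines of linear algebra. The second stage can be removed because the error norm whitens the factor part to bounded size and then divides it by $\sqrt p$. The factor forecast therefore only has to be bounded in probability.

Several ingredients are borrowed. The norm and the bound on whitened loadings come from Fan, Fan and Lv (2008), and the thresholding step from Bickel and Levina (2008). Our matrix lemma is closest to Netrapalli et al. (2014), who obtain gap-free entrywise bounds by expanding the eigenvector equation in a series. We use the same equation without expanding it.

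Since the WLSE rate is important in itself, we also give it a direct proof. It uses the basic inequality of least squares (van de Geer, 2000; see Stamouli, Ziemann and Pappas, 2024, for time series). In this secondary result one case remains open. When a true feedback matrix is indefinite, we obtain the rate for the GARCH coefficients, but cannot verify the identifiability that KOSW assert for the structural parameters.

Section 2 presents the model, Section 3 treats estimation, Section 4 states the main theorem, and Section 5 concludes. Proofs are in the Appendix. **The complete proof of the main theorem is Appendices A.1 and A.3.**

## 2 Factor GARCH-Itô models

We begin with notation. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_\infty$ for the largest absolute row sum, and $\|\cdot\|_{\max}$ for the largest absolute entry. A linear map of symmetric matrices is *positive* if it preserves $X\succeq0$. The number $r$ of factors is fixed and $m,n,p\to\infty$. The constants $c,C>0$ are free of $\theta,m,n,p$ and time.

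The $p$ log prices satisfy $dX=U\mu_t\,dt+U\,df+du$, where $U$ is $p\times r$ and $f,u$ are Itô integrals against independent Brownian motions. The drift equals $\mu_H$ during trading hours and $\mu_L$ overnight. Let $\Sigma_t\succeq0$ be the spot volatility of $f$, and $\Gamma^s_k$ the integrated volatility of $u$ on day $k$. The daily volatility matrix is
$$\Gamma_k=U\Psi_kU^\top+\Gamma_k^s,\qquad \Psi_k=\int_{k-1}^k\Sigma_t\,dt .$$
For some $\delta\in[0,1)$, the idiosyncratic part is sparse:
$$\max_l\sum_{i=1}^p|\Gamma^s_{k,il}|^\delta(\Gamma^s_{k,ii}\Gamma^s_{k,ll})^{(1-\delta)/2}\le C\pi(p).\tag{2.1}$$
Since $|\Gamma^s_{k,il}|^2\le\Gamma^s_{k,ii}\Gamma^s_{k,ll}$, this gives $\|\Gamma_k^s\|_\infty\le C\pi(p)$.

We count time in sessions. Session $j=2k-1$ is the trading period $(k-1,k-1+\tau]$, and session $j=2k$ is the night $(k-1+\tau,k]$. On a parameter, the subscript $j$ means $H$ for odd $j$ and $L$ for even $j$. Thus the session lengths are $\tau_H=\tau$ and $\tau_L=1-\tau$.

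Let $S_j$ and $E_j$ be the spot volatility and the conditional expectation at the start of session $j$. Let $s\in[0,1]$ be the elapsed fraction of the session, and $z(s)$ the increment of $f$ so far, divided by $\sqrt{\tau_j}$. Put
$$Y(s)=\int_0^s\Sigma(v)\,dv\quad(j\text{ odd}),\qquad Y(s)=z(s)z(s)^\top\quad(j\text{ even}),\qquad y_j=Y(1).$$
In this notation, KOSW's definition reads as follows.

**Definition 2.1.** In the FOGI model, during session $j$,
$$\Sigma(s)=(1-s)S_j+s^2R_j(S_j+\omega_{j1})-s\omega_{j2}+B_jY(s)+1_{\{j\text{ odd}\}}(1-s)\,\nu Z(s)Z(s)^\top\nu .\tag{2.2}$$
Here $B_jX=\beta_jX\beta_j$ and $R_jX=\gamma_jX\gamma_j$. The matrices $\beta_j,\gamma_j,\nu$ are symmetric, and $\omega_{j1},\omega_{j2}\succ0$. The process $Z$ is a standard Brownian motion started afresh at the opening.

Define
$$\varrho_j=\int_0^1e^{(1-s)B_j}\{(1-s)I+s^2R_j\}\,ds,\qquad G_j=\varrho_jR_{j-1}\varrho_{j-1}^{-1},\qquad P_j=\varrho_jB_{j-1}.$$
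The maps $B_j,R_j,\varrho_j$ are positive, and $\varrho_H,\varrho_L$ agree with those of KOSW.

**Theorem 2.1.** *Let $h_j=E_jy_j$.*

*(a) For nonrandom $w_j$ and $\omega_j^*$, we have $h_j=w_j+\varrho_jS_j$ and*
$$h_j=\omega_j^*+G_jh_{j-1}+P_jy_{j-1}.\tag{2.3}$$

*(b) For odd $j$, we have $y_j-h_j=N_j-EN_j$ and $y_j\succeq N_j\succeq0$, where the matrices*
$$N_j=\int_0^1(1-s)e^{(1-s)B_H}\{\nu Z(s)Z(s)^\top\nu\}\,ds$$
*are i.i.d. with all moments finite.*

Equation (2.3) is a periodic GARCH recursion in the sense of Bollerslev and Ghysels (1996). Applying it twice gives KOSW's open-to-close and close-to-open recursions, with intercepts $\omega_j^g=\omega_j^*+G_j\omega^*_{j-1}$.

## 3 Estimation procedure

### 3.1 A model set-up

Opening and closing prices are observed exactly. The $m$ equally spaced intraday returns $\Delta_{k,a}$ of day $k$ come from prices observed with independent noise of finite variance. The open-to-close volatility matrix $IV_k$ is estimated by a symmetric matrix $\hat\Gamma_k^H$, and $U$ by $\hat U$.

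The multi-scale, pre-averaging and kernel estimators considered by KOSW all have the form
$$\hat\Gamma_k^H=\sum_{a,b}\Omega_{ab}\Delta_{k,a}\Delta_{k,b}^\top\tag{3.1}$$
with a nonrandom symmetric $\Omega\ne0$. We use this form only for the moment bound in Lemma A.1(a). The main theorem does not need it.

The proxies for $y_j$ are
$$\hat y_{2k-1}=\frac{\hat U^\top\hat\Gamma_k^H\hat U}{\tau_Hp^2},\qquad \hat y_{2k}=\frac{\hat r_k\hat r_k^\top}{\tau_L},\qquad \hat r_k=\frac{\hat U^\top\{X(k)-X(k-1+\tau)\}}p-\tau_L\mu_L .$$

### 3.2 Weighted least squares estimation

The parameter is $\theta=(\omega_H^g,\omega_L^g,\gamma_H,\gamma_L,\beta_H,\beta_L,\mu_L)$, with true value $\theta_0$. The fitted volatilities solve
$$\hat h_j=\omega_j^g+G_jG_{j-1}\hat h_{j-2}+G_jP_{j-1}\hat y_{j-2}+P_j\hat y_{j-1}.\tag{3.2}$$
All fitted recursions start from values that are $O_p(1)$ uniformly in $\theta$. The WLSE minimizes over $\Theta$ the loss
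$$\hat L(\theta)=\frac1{2n}\sum_{j=1}^{2n}\tau_j^2\,\mathrm{vech}(\hat y_j-\hat h_j)^\top\hat V_j^{-1}\mathrm{vech}(\hat y_j-\hat h_j).$$

KOSW's block matrix $\tilde A$ is the map
$$(\tau_Hy_H,\tau_Ly_L,h_H,h_L)\mapsto(\tau_Hh'_H,\tau_Lh'_L,h'_H,h'_L),$$
where $h'_j=G_jG_{j-1}h_j+G_jP_{j-1}y_j+P_jy_{j-1}$. Their conditions are the following.

**Assumption 3.1.**

(a) $\Theta$ is compact with $\theta_0$ in its interior. On $\Theta$, $\omega_j^g\succ0$, the $(1,1)$ entries of $\beta_j,\gamma_j$ are positive, and $\|\beta_j\|,\|\gamma_j\|,\|\tilde A\|<1$.

(b) $E|\hat\Gamma_k^H-IV_k|^4\le Cp^4/m$ for all $k$.

(c) $\hat V_j\succ0$ is consistent for the covariance matrix $V_j$ of $\tau_j\mathrm{vech}(y_j-h_j)$.

(d) Up to column signs, $E|\hat U-U|^4\le Cp^2\nu_{m,n}^4$, where $\nu_{m,n}\to0$.

(e) $\|U\|_{\max}\le C$ and $U^\top U=pI_r$.

(f) $\pi(p)/p\to0$.

*Remark 3.1.* We keep the conventions implicit in KOSW.

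- The inverses in their definitions exist: those of $V_j$ and, on $\Theta$, those of $\beta_j$, $\varrho_j$ and the map $\varrho$ of Section 4.2.
- The initial volatility is integrable, so that conditional means are defined.
- The idiosyncratic variances are bounded, as in their Remark 4.1. Otherwise the bias of soft thresholding would exceed the rate in (4.2).
- In this section, the column signs of $\hat U$ are aligned with those of $U$.

The map $G_jG_{j-1}$ is similar to the strict contraction $R_{j-1}R_j$, so every $\theta$ determines $\omega_H^*,\omega_L^*$. Put
$$\Phi(\theta)=(\omega_H^*,\omega_L^*,G_H,G_L,P_H,P_L,\mu_L),\qquad D(\theta)=|\Phi(\theta)-\Phi(\theta_0)|.$$

**Theorem 3.1.** *Let Assumption 3.1 and (3.1) hold, let $\hat\theta$ be the WLSE, and put $\epsilon=m^{-1/4}+n^{-1/2}+\nu_{m,n}+(\pi(p)/p)^{1/2}$.*

*(a) $D(\hat\theta)=O_p(\epsilon)$.*

*(b) If the true $\beta_H,\beta_L$ are positive definite, then*
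$$|\theta-\theta_0|\le CD(\theta)\quad\text{on }\Theta,\tag{3.3}$$
*and hence $\|\hat\theta-\theta_0\|_{\max}=O_p(\epsilon)$.*

*Remark 3.2.* KOSW state the last rate without definiteness. Their proof asserts that the limiting loss has a unique minimizer and a nonsingular Hessian. That loss depends on $\theta$ only through $\Phi$, so these assertions imply (3.3) by compactness. Part (a) thus gives their conclusion whenever the assertions hold. We have not proved (3.3) for indefinite $\beta_j$. Section 4 does not use Theorem 3.1.

## 4 Large volatility matrix prediction

### 4.1 Idiosyncratic volatility matrices

As in KOSW, $\Gamma_k^s=\Gamma^s$ for all $k$ in this section. The mean $\bar\Gamma=n^{-1}\sum_{k\le n}\Gamma_k$ is estimated by $\hat{\bar\Gamma}$, the average of the $\hat\Gamma_k^H$ plus the sample covariance matrix of the overnight returns. Removing the $r$ leading terms of its spectral decomposition leaves $\tilde\Gamma^s$. Put
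$$b_{m,n}=\frac{\pi(p)}p+\sqrt{\frac{\log(p\vee m)}{nm^{1/2}+m}},\qquad \varpi_{il}=C_\varpi b_{m,n}\sqrt{(\tilde\Gamma^s_{ii}\vee0)(\tilde\Gamma^s_{ll}\vee0)} .$$
The POET estimator $\hat\Gamma^s$ has diagonal entries $\tilde\Gamma^s_{ii}\vee0$. Its other entries are $s_{il}(\tilde\Gamma^s_{il})1(|\tilde\Gamma^s_{il}|\ge\varpi_{il})$, where $|s_{il}(x)-x|\le\varpi_{il}$.

### 4.2 Large volatility matrix prediction

The target is $\Gamma^*=E(\Gamma_{n+1}\mid\mathcal F_n)=UHU^\top+\Gamma^s$, where $H=E(\Psi_{n+1}\mid\mathcal F_n)$. KOSW's predictor is $\tilde\Gamma_{n+1}=\hat U\hat H_{n+1}\hat U^\top+\hat\Gamma^s$, where
$$\hat H_{k+1}=\omega^g+\varrho R_LR_H\varrho^{-1}\hat H_k+\varrho R_LB_H\hat y_{2k-1}+\varrho B_L\hat y_{2k}\tag{4.1}$$
is evaluated at $\hat\theta$. Here $\varrho=\tau_H\varrho_H+\tau_L\varrho_L(R_H+B_H\varrho_H)$, and the intercept $\omega^g$ is a continuous function of $\theta$. Errors are measured by $\|M\|_{\Gamma^*}=p^{-1/2}|\Gamma^{*-1/2}M\Gamma^{*-1/2}|$.

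**Assumption 4.1.** With $a_{m,n}=\{\log p/(nm^{1/2}+m)\}^{1/2}$:

(a) $\Gamma^s\succeq cI$.

(b) $\Pr(\|\hat{\bar\Gamma}-\bar\Gamma\|_{\max}\ge Ca_{m,n})\le1/p$.

(c) $\pi(p)/\sqrt p+a_{m,n}\to0$.

*Remark 4.1.* This is KOSW's Assumption 4.1 with its eigengap and eigenvector incoherence conditions deleted.

**Theorem 4.1.** *Let (2.1) and Assumptions 3.1 and 4.1 hold, and let $C_\varpi$ be a large fixed constant. For every $\Theta$-valued estimator $\hat\theta$,*
$$\|\hat\Gamma^s-\Gamma^s\|_{\max}=O_p(b_{m,n}),\qquad\|\hat\Gamma^s-\Gamma^s\|=O_p(\pi(p)b_{m,n}^{1-\delta}),\tag{4.2}$$
$$\|\tilde\Gamma_{n+1}-\Gamma^*\|_{\Gamma^*}=O_p\big(p^{-1/2}+p^{1/2}\nu_{m,n}^2+\pi(p)b_{m,n}^{1-\delta}\big).\tag{4.3}$$

*Remark 4.2.* KOSW's theorem consists of (4.2) and, for the WLSE, the prediction rate
$$m^{-1/4}+n^{-1/2}+\nu_{m,n}+\frac{\pi(p)}{p^{1/2}}+p^{1/2}(m^{-1/2}+n^{-1}+\nu_{m,n}^2)+\pi(p)b_{m,n}^{1-\delta}.$$
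This follows from (4.3), because (2.1) and $\Gamma^s\succeq cI$ force $\pi(p)\ge c$.

## 5 Conclusion

The prediction theorem for the FOGI model rests on three facts. The factor volatility is bounded in mean and nondegenerate, leading principal components are accurate entry by entry, and whitening keeps the factor part bounded. The accuracy of the fitted dynamics plays no role. This agrees with KOSW's simulations, where their method shows no clear advantage in the relative Frobenius norm. The accuracy of the dynamics is described instead by Theorem 3.1.

## Appendix A Proofs

### A.1 Proof of Theorem 2.1

At night, $|\Sigma(s)|\le C(1+|S_j|+|z(s)|^2)$. After localization, the Burkholder–Davis–Gundy (BDG) and Gronwall inequalities give
$$E_j\sup_s|z(s)|^{2a}\le C_a(1+|S_j|)^a,\qquad a\ge1.\tag{A.1}$$
We have $dY=\Sigma\,ds$ by day and $dY=\Sigma\,ds+z\,dz^\top+dz\,z^\top$ at night. By (2.2), these are linear equations for $Y$. Variation of constants gives, with $w_j'$ nonrandom,
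$$y_j=w_j'+\varrho_jS_j+\begin{cases}N_j,&j\text{ odd},\\ \int_0^1e^{(1-s)B_L}(z\,dz^\top+dz\,z^\top),&j\text{ even}.\end{cases}\tag{A.2}$$
The matrix $N_j$ is a quadratic functional of a fresh Brownian motion, and the stochastic integral has conditional mean zero by (A.1). Hence $h_j=w_j+\varrho_jS_j$. Setting $s=1$ in (2.2) gives
$$S_{j+1}=R_j\omega_{j1}-\omega_{j2}+R_jS_j+B_jy_j,\tag{A.3}$$
and (2.3) follows.

For odd $j$, the matrix $y_j-N_j$ is independent of $N_j$. Their sum is almost surely positive semidefinite, and $N_j$ is arbitrarily small with positive probability. Therefore $y_j-N_j\succeq0$. ∎

### A.2 Proof of Theorem 3.1

Put $\xi_j=y_j-h_j$. For even $j$, let $z_j=z(1)$ and $\eta_j=(z_j,\xi_j)$. For odd $j$, let $z_j=0$ and $\eta_j=\xi_j$. We write $\mathrm{av}$ for $n^{-1}\sum_j$ over the $j\le2n$ of one parity, and $\|a\|_n^2=n^{-1}\sum_{j\le2n}|a_j|^2$.

The first lemma derives the regularity of the innovations from the model, so that it need not be assumed.

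**Lemma A.1.** *Under the assumptions of Theorem 3.1:*

*(a) $\sup_jE(|S_j|^4+|y_j|^4)<\infty$.*

*(b) $E_j(\xi_j\otimes z_j)=0$.*

*(c) For each parity, $\mathrm{av}(\eta_j\otimes\eta_j)\succeq cI$ with probability tending to one.*

**Proof.** (a) By (A.1)–(A.3), it suffices to bound $E|S_j|^4$ for $j=2k-1$. Fix one pair $(m,p)$, on which constants may depend, and condition on the opening. Let $\sigma=(S_j)_{ii}$ be the largest diagonal entry of $S_j$.

Solving (2.2) gives $\Sigma_{ii}(s)=a(s)+b(s)$, where $a$ is the part linear in $S_j$. It satisfies $(1-s)\sigma\le a(s)\le C\sigma$, while $E_j|b(s)|\le C$. Write $df_i=\Sigma_{ii}^{1/2}dW$ for a Brownian motion $W$, and note that $|\sqrt{a+b}-\sqrt a|^2\le|b|$.

Let $U_i$ be the $i$th column of $U$. The vector of intraday returns of the portfolio $p^{-1}U_i$ then equals $\sqrt\sigma g+e$. Here $E_j|e|^2\le C$, and $g$ has independent centered Gaussian coordinates with variances in $[c,C]$. By (3.1),
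$$E_j\big|p^{-2}U_i^\top(\hat\Gamma_k^H-IV_k)U_i-\sigma g^\top\Omega g+\tau(h_j)_{ii}\big|\le C(1+\sqrt\sigma).$$
The form $g^\top\Omega g$ is nonconstant and the variances range over a compact set, so $\inf_xE_j|g^\top\Omega g-x|\ge c$. Thus $\sigma\le C+CE_j|\hat\Gamma_k^H-IV_k|$. Now apply Jensen's inequality and Assumption 3.1(b).

(b) By Itô's formula, (2.2) and $E_jz(s)=0$, the tensor $E_jz(s)^{\otimes3}$ solves a homogeneous linear differential equation at night. It starts at zero and so stays there.

(c) For odd $j$, use the law of large numbers and $V_H\succ0$. To treat the nights, note that
$$v^\top N_jv=\sum_{l\ge0}\frac1{l!}\int_0^1(1-s)^{l+1}(v^\top\beta_H^l\nu Z(s))^2ds .$$
If this vanishes for some $v\ne0$ on a path that spans $\mathbb R^r$, it vanishes on every path, contrary to $V_H\succ0$. So $N_j\succ0$ almost surely.

The last argument of A.1 also gives $S_{j+1}\succeq B_HN_j$. Hence, with probability tending to one, at least $n/2$ nights start with $S_j\succeq cI$. On these nights, (2.2) gives $\Sigma(s)\succeq cI$ and $E_jz(s)z(s)^\top\succeq csI$ for $s\le c$. For symmetric $A$ and $A_s=e^{(1-s)B_L}A$, (A.2) yields
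$$E_j\langle A,\xi_j\rangle^2=4E_j\int_0^1z^\top A_s\Sigma A_sz\,ds\ge c|A|^2 .$$
With (b), this shows $E_j(\eta_j\otimes\eta_j)\succeq cI$ on these nights. By (a), $\mathrm{av}\{\eta_j\otimes\eta_j-E_j(\eta_j\otimes\eta_j)\}=O_p(n^{-1/2})$. ∎

**Proof of Theorem 3.1(a).** All stochastic orders below are uniform in $\theta$, and $D=D(\theta)$.

*Proxies.* Let $x_j=(1,z_j,y_j)$. Let $\hat x_j$ be its proxy at the true drift, with $\hat z_{2k}=\hat r_k/\sqrt{\tau_L}$. Both are zero for $j\le0$. The event $|\hat U-U|\le K\sqrt p\,\nu_{m,n}$ has probability at least $1-C/K^4$. On it, for odd and even $j$ respectively,
$$|\hat y_j-y_j|\le C_K\{p^{-1}|\hat\Gamma_k^H-IV_k|+\pi(p)/p+\nu_{m,n}|y_j|\},$$
$$|\hat z_j-z_j|\le C_K\{p^{-1}|U^\top u_j|+\nu_{m,n}(1+|z_j|+p^{-1/2}|u_j|)\},$$
where $u_j$ is the increment of $u$ over the session. By BDG and Lemma A.1(a), both right sides are $O(\epsilon)$ in $L^4$. Hence $\|\hat x-x\|_n=O_p(\epsilon)$.

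*Residuals.* A product of $l$ consecutive $G_j$ telescopes to $\varrho_jR_{j-1}\cdots R_{j-l}\varrho_{j-l}^{-1}$. Its norm is at most $Cq^l$ for some $q<1$. We may therefore replace (3.2) by the recursion (2.3) started from zero. This changes $\hat h_j$ by $O_p(1)q^j$ and the loss by $O_p(1/n)$.

With $\alpha=\sqrt{\tau_L}(\mu_L-\mu_{L0})$, the night proxy is $(\hat z_j-\alpha)(\hat z_j-\alpha)^\top$, which is linear in $\hat x_j$. After enlarging $q$, the residual thus has the form
$$\hat e_j(\theta)=\sum_{l\ge0}F_{jl}(\theta)\hat x_{j-l},\qquad\|F_{jl}(\theta)\|\le Cq^l,\qquad\|F_{jl}(\theta)-F_{jl}(\theta_0)\|\le Cq^lD,$$
where $F_{jl}$ depends on $j$ only through its parity. Put $d_j=\sum_l\{F_{jl}(\theta)-F_{jl}(\theta_0)\}x_{j-l}$. In the norm $\|\cdot\|_n$,
$$\hat e(\theta_0)=\xi+O_p(\epsilon),\qquad\hat e(\theta)-\hat e(\theta_0)=d+O_p(\epsilon)D,\qquad d=O_p(1)D.\tag{A.4}$$
The lag-zero term of $d_j$ involves only $(1,z_j)$. Consequently,
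$$|\mathrm{av}(\xi_j\otimes d_j)|\le CD\Big\{|\mathrm{av}\,\xi_j\otimes(1,z_j)|+\sum_{l\ge1}q^l|\mathrm{av}\,\xi_j\otimes x_{j-l}|\Big\}=O_p(n^{-1/2})D,\tag{A.5}$$
because each term averages martingale differences that are bounded in $L^2$.

*Lower bound.* Let $v_j=\alpha\alpha^\top-z_j\alpha^\top-\alpha z_j^\top$ at night and $v_j=0$ by day. Write $\Delta$ for the value at $\theta$ minus the value at $\theta_0$. Up to $O_p(1)q^jD$,
$$d_j-G_jd_{j-1}=v_j-(G_j+P_j)v_{j-1}-\Delta P_j\,y_{j-1}-\Delta G_j\,h_{j-1}-\Delta\omega_j^* .$$
Call a quantity *small* if it is $O_p(1)\|d\|_n+o_p(1)D$. We average this identity against four variables in turn. Each time the left side is small, and so is the average of an innovation against a term that precedes it. Lemma A.1(c) then gives the following.

1. Against $z_j$ at night, after taking traces: $\mathrm{av}(z_jz_j^\top)\alpha$ is small. So are $\alpha$ and $\|v\|_n$.
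2. Against $\xi_{j-1}$: $\Delta P_j\,\mathrm{av}(\xi_{j-1}\otimes\xi_{j-1})$ is small. So is $\Delta P_j$.
3. Against $\xi_{j-2}$: $\Delta G_j\,P_{j-1}(\theta_0)\,\mathrm{av}(\xi_{j-2}\otimes\xi_{j-2})$ is small. So is $\Delta G_j$, since $P_{j-1}(\theta_0)$ is invertible.
4. Against $1$: $\Delta\omega_j^*$ is small.

Thus $D$ is small, which means $D\le O_p(1)\|d\|_n$.

*Basic inequality.* Expand the squares in $\hat L(\hat\theta)\le\hat L(\theta_0)$. The weights converge to positive definite matrices, so (A.4), (A.5) and the lower bound give
$$D(\hat\theta)^2\le O_p(\epsilon)D(\hat\theta)+O_p(1/n).$$
Hence $D(\hat\theta)=O_p(\epsilon)$. ∎

**Proof of Theorem 3.1(b).** A superscript $0$ marks values at $\theta_0$, and $\approx$ means equality up to $O(D(\theta))$. Put $T_j=(\varrho_j^0)^{-1}\varrho_j$ and $\mathcal E_j=T_j-I$. The definitions of $P_{j+1}$ and $G_{j+1}$ give
$$B_j^0\approx T_{j+1}B_j,\qquad R_j^0T_j\approx T_{j+1}R_j.\tag{A.6}$$
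We show that $\mathcal E_j\approx0$.

Let $K(0)=0$ and $K'(s)=(1-s)I+M(s)$, where $M(s)=s^2R_j+B_jK(s)$. Then $K(1)=\varrho_j$, and $M'(s)$ is positive. The function $Q=K^0T_j-K$ vanishes at $0$ and $1$. By (A.6),
$$Q'\approx B_j^0Q+(1-s)\mathcal E_j+\mathcal E_{j+1}M(s).$$
Variation of constants gives
$$\mathcal E_j\approx-\int_0^1\Lambda_s\mathcal E_{j+1}M'(s)\,ds,\qquad\Lambda_s=\Big(\int_0^1ve^{vB_j^0}dv\Big)^{-1}\int_0^{1-s}e^{vB_j^0}dv .$$
The map $B_j^0$ is self-adjoint with eigenvalues $x\ge0$. Since $e^{vx}$ is nondecreasing in $v$, we get $\|\Lambda_s\|\le2(1-s)$.

In the order of positive maps,
$$\int_0^12(1-s)M'(s)\,ds=\tfrac23R_j+2B_j\int_0^1K\ \preceq\ \mathcal N_j:=\tfrac23R_j+\tfrac43B_j\varrho_j .$$
Indeed, the coefficients of $B_j^l$ and $B_j^lR_j$ are $(l+2)/(l+3)!$ and $2/(l+4)!$ in $\int K$, against $(l+1)/(l+2)!$ and $2/(l+3)!$ in $\varrho_j$.

So if $\ell$ is linear and $|\mathcal E_{j+1}X|\le\ell(X)$ for all $X\succeq0$, then
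$$|\mathcal E_jX|\le\ell(\mathcal N_jX)+CD\operatorname{tr}X\quad\text{for all }X\succeq0 .$$
Iterating from $\ell=C\operatorname{tr}$ gives $\mathcal E_j\approx0$, provided $\mathcal N_L\mathcal N_H$ has spectral radius below one. The constant is uniform because $(I-\mathcal N_{j+1}\mathcal N_j)^{-1}$ is then continuous on $\Theta$.

Suppose instead that $\mathcal N_L\mathcal N_H$ has an eigenvalue $\zeta^{-2}$ with $|\zeta|\le1$. Conjugating by the $\varrho_j$, we find complex matrices $g_H,g_L$, not both zero, with $g_j=\zeta(\frac23G_j+\frac43P_j)g_{j-1}$. Hence
$$g_j=\tfrac49\zeta^2G_jG_{j-1}g_j+\tfrac89\zeta^2G_jP_{j-1}g_j+\tfrac43\zeta P_jg_{j-1}.$$
Since $\|\tilde A\|<1$,
$$(1+\tau_j^2)|g_j|^2\le\big(\tfrac{16}{81}+\tfrac{64}{81}\tau_j^2\big)|g_j|^2+\tfrac{16}9\tau_{j-1}^2|g_{j-1}|^2 .$$
Thus $|g_j|\le\frac32\tau_{j-1}|g_{j-1}|\le\frac94\tau_H\tau_L|g_j|\le\frac9{16}|g_j|$, a contradiction.

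Now (A.6) gives $B_j\approx B_j^0$ and $R_j\approx R_j^0$. The map $B_j$ determines $\beta_j$ in a Lipschitz way, because $(\beta_j)_{11}\ge c$ on $\Theta$. Its value at $e_1e_1^\top$ gives the first column, and its values at $e_1e_i^\top+e_ie_1^\top$ give the others. The same holds for $\gamma_j$. Finally, $\omega_j^g$ and $\mu_L$ are polynomials in $\Phi$. ∎

### A.3 Proof of Theorem 4.1

This subsection uses Appendix A.1 and nothing from A.2.

**Lemma A.2.** *We have $EN_1\succ0$ and $\sup_jE|y_j|<\infty$.*

**Proof.** If $v^\top(EN_1)v=0$ with $v\ne0$, then $v^\top N_1v=0$ almost surely, contrary to $V_H\succ0$.

By (A.3), $ES_{j+1}$ is a constant plus $\mathcal M_jES_j$, where $\mathcal M_j=R_j+B_j\varrho_j$. It suffices to show that $\mathcal M_L\mathcal M_H$ has spectral radius below one. By the Perron–Frobenius theorem for cones (Berman and Plemmons, 1994, Chapter 1), a positive map has a positive semidefinite eigenvector for its spectral radius.

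If the radius were at least one, there would thus be $X_H,X_L$, not both zero, with $0\preceq X_j\preceq\mathcal M_{j-1}X_{j-1}$. For $g_j=\varrho_jX_j$, this gives
$$0\preceq g_j\preceq\varrho_j\{R_{j-1}(R_jX_j+B_jg_j)+B_{j-1}g_{j-1}\}=G_jG_{j-1}g_j+G_jP_{j-1}g_j+P_jg_{j-1}.$$
Then $v=(\tau_Hg_H,\tau_Lg_L,g_H,g_L)\ne0$ satisfies $|v|\le|\tilde Av|$, contrary to $\|\tilde A\|<1$. ∎

**Lemma A.3.** *Let $L$ be a symmetric $p\times p$ matrix of rank $r$ whose range projection $\Pi$ satisfies $\|\Pi\|_{\max}\le\kappa/p$. Let $\Delta\ne0$ be symmetric, and suppose the nonzero eigenvalues of $L$ are at least $(2\kappa+3)\|\Delta\|_\infty$. Then the sum $\hat L$ of the $r$ leading spectral terms of $L+\Delta$ satisfies*
$$\|\hat L-L\|_{\max}\le C_{\kappa,r}\|\Delta\|_\infty/p .$$

**Proof.** The rows of $\Pi$ have length at most $\sqrt{\kappa/p}$. Also $\|\Pi\|_\infty\le\kappa$ and $\|\Delta\|\le\|\Delta\|_\infty$. By Weyl's inequality, the $r$ leading eigenvalues of $L+\Delta$ are at least $2(1+\kappa)\|\Delta\|_\infty$, and the others are at most $\|\Delta\|$ in modulus. In particular, $\|\hat L-L\|\le2\|\Delta\|$.

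A leading unit eigenvector $v$ with eigenvalue $\lambda$ satisfies $v=\Pi v+\lambda^{-1}(I-\Pi)\Delta v$. Hence
$$\|v\|_{\max}\le\sqrt{\kappa/p}+\tfrac12\|v\|_{\max}.$$
The projection $\hat\Pi$ onto these eigenvectors therefore has $\|\hat\Pi\|_{\max}\le4r\kappa/p$.

Since $\hat L=(L+\Delta)\hat\Pi$, the matrix $J=(I-\Pi)(\hat L-L)$ equals $(I-\Pi)\Delta\hat\Pi$, and
$$\hat L-L=\Pi(\hat L-L)\Pi+J+\Pi J^\top .$$
The first term has entries at most $2\kappa\|\Delta\|/p$. The other two obey the claimed bound because $\|AB\|_{\max}\le\|A\|_\infty\|B\|_{\max}$. ∎

**Proof of Theorem 4.1.** Write $b=b_{m,n}$, so that $b\to0$. Theorem 2.1(b) gives $\Psi_k\succeq\tau N_{2k-1}$. By Lemma A.2, it follows that $H\succeq cI$. By the law of large numbers, $\bar\Psi=n^{-1}\sum_{k\le n}\Psi_k\succeq cI$ with probability tending to one.

*Proof of (4.2).* Take $L=U\bar\Psi U^\top$, $\Pi=UU^\top/p$ and $\Delta=\Gamma^s+\hat{\bar\Gamma}-\bar\Gamma$. With probability tending to one, the nonzero eigenvalues of $L$ are at least $cp$, and $\|\Delta\|_\infty\le Cpb$. Lemma A.3 gives, for a nonrandom $C_0$,
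$$\|\tilde\Gamma^s-\Gamma^s\|_{\max}\le\|\hat{\bar\Gamma}-\bar\Gamma\|_{\max}+\|\hat L-L\|_{\max}\le C_0b .$$

Put $\sigma_{il}=(\Gamma^s_{ii}\Gamma^s_{ll})^{1/2}\ge c$. For large $C_\varpi$, we then have $2C_0b\le\varpi_{il}\le Cb\sigma_{il}$. Each off-diagonal entry is estimated with error at most $\frac32\varpi_{il}$, and it is set to zero if $|\Gamma^s_{il}|<\varpi_{il}/2$. Each diagonal entry has error at most $C_0b$. In all cases,
$$|\hat\Gamma^s_{il}-\Gamma^s_{il}|\le C\min(b\sigma_{il},|\Gamma^s_{il}|)\le Cb^{1-\delta}|\Gamma^s_{il}|^\delta\sigma_{il}^{1-\delta}.$$
The first inequality gives the max norm bound. Summing the second along rows and using (2.1) gives the operator norm bound.

*Proof of (4.3).* We first check that $|\hat H_{n+1}|=O_p(1)$. Uniformly on $\Theta$, both proxies of day $k$ are bounded by $C(1+\|\hat U\|^2/p)\,t_k$, where
$$t_k=1+p^{-1}|\hat\Gamma_k^H|+p^{-1}|X(k)-X(k-1+\tau)|^2 .$$
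Here $\|\hat U\|^2/p=O_p(1)$. Moreover $Et_k\le C$, by Lemma A.2, Assumption 3.1(b) and $\operatorname{tr}\Gamma^s\le Cp$. On the compact set $\Theta$, we have $\|(\varrho R_LR_H\varrho^{-1})^l\|\le Cq^l$ for some $q<1$. Iterating (4.1) gives
$$|\hat H_{n+1}|\le O_p(1)\sum_{l<n}q^lt_{n-l}=O_p(1).$$

Let $W=\Gamma^{*-1/2}$. Since $\Gamma^*\succeq c(UU^\top+I)$, we have $\|W\|+\|WU\|\le C$. Column signs do not affect $\|W\hat U\|$, so Assumption 3.1(d) gives $\|W\hat U\|^2=O_p(1+p\nu_{m,n}^2)$. The matrix $WUHU^\top W$ has rank $r$ and lies between $0$ and $I$. By the triangle inequality,
$$\|\tilde\Gamma_{n+1}-\Gamma^*\|_{\Gamma^*}\le p^{-1/2}\big(\|W\hat U\|^2|\hat H_{n+1}|+\sqrt r\big)+\|W\|^2\|\hat\Gamma^s-\Gamma^s\| .$$
Together with (4.2), this is (4.3). ∎
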